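\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}
\begin{center}
{\LARGE\textbf{A Short Proof of Synchronization for Coupled Harmonic Oscillators with Small Noise and Delay}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Shang proved that harmonic oscillators coupled over a fixed directed
graph follow a globally reachable leader almost surely, provided the
multiplicative noise and the constant time delay satisfy an explicit
smallness condition. His proof quotes a stability theorem of Mao for
stochastic delay equations. We give a short self-contained proof. One
application of It\^o's formula shows that the synchronization error
is bounded, and the same conclusion, applied to the error multiplied
by $e^{\gamma t}$, shows that it decays exponentially. The argument
needs only a weaker smallness condition, which admits at least twice
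the delay.
\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

Oscillators that exchange information only with their neighbors can
settle into a common motion. Among the models of this phenomenon,
networks of harmonic oscillators are particularly transparent because
they are linear. Ren \cite{ren} gave conditions for their
synchronization over directed graphs when communication is exact and
instantaneous.

Shang \cite{shang} added a constant delay and white noise on the
coupling weights. He showed that the followers track a globally
reachable leader with probability one if the noise and the delay
satisfy inequality (\ref{old}) below. The analytic part of his proof
is delegated to a theorem of Mao \cite{mao}. The customary route to a
criterion of that kind has three stages: estimate the increment
$x(t)-x(t-\tau)$ in mean square, deduce decay of the second moment,
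and pass to sample paths by a maximal inequality and the
Borel--Cantelli lemma (see \cite{maobook}).

A second route, and the closest to ours, rewrites a delay equation in
neutral form and builds a Lyapunov functional around the new
variable. It was developed for mean square stability by Kolmanovskii
and Shaikhet \cite{ks97,ks02}; see also Fridman and Shaikhet
\cite{fs}. Zong, Li and Zhang \cite{zlz} use a degenerate Lyapunov
functional for first-order consensus with delay and multiplicative
noise over undirected graphs. Obtaining almost sure stability
directly from nonnegative semimartingales is also an established
technique \cite{maobook,wms}.

The purpose of this paper is to prove Shang's theorem with as little
machinery as possible. We borrow the neutral variable and the
semimartingale idea from these works and combine them with the
classical exponential rescaling. The simplification is that only
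\emph{boundedness} has to be proved, since the hypothesis is a strict
inequality and survives the rescaling. Boundedness follows path by
path from It\^o's formula and the Cauchy--Schwarz inequality. None of
the three stages above occurs, and there are no auxiliary functionals
or weights to choose.

Section 2 describes the model, and Section 3 contains the proof.
Section 4 compares the delay bounds on the examples of \cite{shang},
and Section 5 concludes.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

We write $\|\cdot\|$ for the Euclidean norm and the induced operator
norm, $\lambda_{\min}$ for the least eigenvalue of a symmetric
matrix, $\mathbf{1}$ for the all-ones vector, and $k\vee1$ for
$\max\{k,1\}$.

The network $\overline{\mathcal{G}}$ is a directed graph on a leader
$0$ and followers $1,\dots,n$, with weights $a_{ij}\ge0$ and
$b_i\ge0$ for $1\le i,j\le n$. It has an arc from $j$ to $i$ when
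$a_{ij}>0$, and from $0$ to $i$ when $b_i>0$. Vertex $0$ is
\emph{globally reachable} if a directed path leads from it to each
follower. Put $d_i=\sum_ja_{ij}$,
$L=\mathrm{diag}(d_i)-(a_{ij})$ and $B=\mathrm{diag}(b_i)$. The
matrices $L_\sigma$ and $B_\sigma$ are formed in the same way from
noise intensities $\sigma_{ij}$ and $\rho_i$. In particular,
$L\mathbf{1}=L_\sigma\mathbf{1}=0$.

Fix a gain $k>0$ and a delay $\tau\ge0$. In the model of
\cite{shang}, the positions and velocities $r,v\in\mathbb{R}^n$ of
the followers and $r_0,v_0\in\mathbb{R}$ of the leader obey
\begin{align}
\mathrm{d}r(t)&=v(t)\,\mathrm{d}t,\label{m1}\\
\mathrm{d}v(t)&=\big[-kr(t)-(L+B)v(t-\tau)+v_0(t-\tau)B\mathbf{1}\big]\mathrm{d}t\nonumber\\
&\quad+\mathrm{diag}\big[-(L_\sigma+B_\sigma)v(t-\tau)+v_0(t-\tau)B_\sigma\mathbf{1}\big]\mathrm{d}W(t),\label{m2}\\
\mathrm{d}r_0(t)&=v_0(t)\,\mathrm{d}t,\qquad \mathrm{d}v_0(t)=-kr_0(t)\,\mathrm{d}t,\label{m3}
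\end{align}
where $W$ is a standard Brownian motion in $\mathbb{R}^n$. The
initial data are given continuous functions on $[-\tau,0]$. This
linear system has a unique continuous adapted solution for all
$t\ge0$.

\smallskip
\noindent\textbf{Remark 1.} {\itshape Besides It\^o's formula, we
use one fact from probability: a continuous nonnegative local
martingale $Z$ with constant $Z(0)$ is almost surely bounded on
$[0,\infty)$. Indeed, stopped on reaching a level $R>Z(0)$, it is a
bounded martingale, so $\mathbb{P}(\sup_tZ(t)>R)\le Z(0)/R$.}

\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

All of the analysis is in the first lemma. Let $E,F$ be real square
matrices, and let $x$ be a continuous adapted process, deterministic
on $[-\tau,0]$, such that for $t\ge0$
\begin{equation}
\begin{gathered}
\mathrm{d}x(t)=[Ex(t)+Fx(t-\tau)]\,\mathrm{d}t+g(t)\,\mathrm{d}W(t),\\
\mathrm{trace}[g(t)^Tg(t)]\le\beta\|x(t-\tau)\|^2.
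\end{gathered}\label{sde}
\end{equation}
Here $g$ is progressively measurable and $\beta\ge0$ is a constant.

\smallskip
\noindent\textbf{Lemma 1.} {\itshape Let $P$ be symmetric positive
definite, and set $A=E+F$ and $Q=-(PA+A^TP)$. If
$$
c:=\lambda_{\min}(Q)-\beta\|P\|-2\tau\|PF\|\,\|A\|>0,
$$
then there is a constant $\gamma>0$, independent of the initial data,
such that $\sup_{t\ge0}e^{\gamma t}\|x(t)\|<\infty$ almost surely.}

\medskip
\noindent\textbf{Proof}. We first show that $x$ is almost surely
bounded. For $t\ge0$ put
$$
u(t)=\int_{t-\tau}^tx(s)\,\mathrm{d}s,\qquad y(t)=x(t)+Fu(t),\qquad
S(t)=\int_{-\tau}^t\|x(s)\|^2\mathrm{d}s.
$$
The Cauchy--Schwarz inequality gives
$\|u(t)\|^2\le\tau\int_{t-\tau}^t\|x\|^2\mathrm{d}s$, which
integrates to $\int_0^t\|u\|^2\mathrm{d}s\le\tau^2S(t)$. Hence
\begin{equation}
\|u(t)\|^2\le\tau S(t),\qquad
\int_0^t\|u\|\,\|x\|\,\mathrm{d}s\le\tau S(t).\label{cs}
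\end{equation}
Since $\dot u(t)=x(t)-x(t-\tau)$, we have
$\mathrm{d}y=Ax\,\mathrm{d}t+g\,\mathrm{d}W$, and It\^o's formula
yields
$$
\mathrm{d}(y^TPy)=\big[-x^TQx+2(PFu)^TAx+\mathrm{trace}(g^TPg)\big]\mathrm{d}t+2y^TPg\,\mathrm{d}W.
$$
By (\ref{cs}) and (\ref{sde}), the integrals over $[0,t]$ of the
three terms in brackets are at most
$$
-\lambda_{\min}(Q)\,[S(t)-S(0)],\qquad 2\tau\|PF\|\,\|A\|\,S(t),\qquad \beta\|P\|\,S(t),
$$
respectively. Therefore, with $C=y(0)^TPy(0)+\lambda_{\min}(Q)S(0)$,
\begin{equation}
y(t)^TPy(t)+cS(t)\le C+2\int_0^ty^TPg\,\mathrm{d}W.\label{key}
\end{equation}
The right side is a continuous local martingale, and it is
nonnegative because the left side is. By Remark 1 it is almost surely
bounded. So $y$ and $S$ are bounded, then $u$ is bounded by
(\ref{cs}), and hence so is $x=y-Fu$.

Now $e^{\gamma t}x(t)$ also satisfies (\ref{sde}), with
$E,F,g,\beta$ replaced by
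$$
E+\gamma I,\qquad e^{\gamma\tau}F,\qquad e^{\gamma t}g(t),\qquad e^{2\gamma\tau}\beta.
$$
With $P$ held fixed, the corresponding number $c$ is continuous in
$\gamma$, so it is still positive for some $\gamma>0$. By the first
part, $e^{\gamma t}x(t)$ is almost surely bounded. $\Box$

\medskip
We return to the oscillators. Let $r^*=r-r_0\mathbf{1}$ and
$v^*=v-v_0\mathbf{1}$, and from now on take
\begin{gather*}
\varepsilon=\begin{pmatrix}r^*\\v^*\end{pmatrix},\qquad
E=\begin{pmatrix}0&I_n\\-kI_n&0\end{pmatrix},\\
F=\begin{pmatrix}0&0\\0&-L-B\end{pmatrix},\qquad
H=\begin{pmatrix}0&0\\0&-L_\sigma-B_\sigma\end{pmatrix}.
\end{gather*}
Subtracting (\ref{m3}) from each row of (\ref{m1}) and (\ref{m2}),
and using $L\mathbf{1}=L_\sigma\mathbf{1}=0$, we get
\begin{equation}
\mathrm{d}\varepsilon(t)=[E\varepsilon(t)+F\varepsilon(t-\tau)]\,\mathrm{d}t+g(t)\,\mathrm{d}W(t),\label{err}
\end{equation}
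where $g(t)$ has upper block $0$ and lower block
$-\mathrm{diag}[(L_\sigma+B_\sigma)v^*(t-\tau)]$. Thus
$\mathrm{trace}[g(t)^Tg(t)]=\|H\varepsilon(t-\tau)\|^2$, and
$\varepsilon$ satisfies (\ref{sde}) with $\beta=\|H\|^2$.

The graph is needed only to ensure that the matrices $P$ and $Q$ in
the theorem exist. For completeness we prove this too, by the
classical diagonal dominance argument (cf.\ \cite{taussky}).

\smallskip
\noindent\textbf{Lemma 2.} {\itshape If vertex $0$ is globally
reachable, then for each symmetric positive definite $Q$ there is a
symmetric positive definite $P$ with}
\begin{equation}
P(E+F)+(E+F)^TP=-Q.\label{lyap}
\end{equation}

\noindent\textbf{Proof}. Suppose $A=E+F$ has an eigenvalue $\mu$ with
$\mathrm{Re}\,\mu\ge0$. An eigenvector has the form
$(\varphi,\mu\varphi)$, where we may take $\max_i|\varphi_i|=1$, and
$(\mu^2+k)\varphi+\mu(L+B)\varphi=0$. So $\mu\ne0$, and
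$\nu=\mu+k/\mu$ has $\mathrm{Re}\,\nu\ge0$. If $|\varphi_i|=1$, row
$i$ gives
$$
d_i+b_i\le|\nu+d_i+b_i|=\Big|\sum_ja_{ij}\varphi_j\Big|\le\sum_ja_{ij}|\varphi_j|\le d_i.
$$
Thus $b_i=0$, and $|\varphi_j|=1$ whenever $a_{ij}>0$. So no arc
enters the nonempty set $\{i:|\varphi_i|=1\}$ from outside, contrary
to reachability. Hence all eigenvalues of $A$ have negative real
part, and $P=\int_0^\infty e^{A^Tt}Qe^{At}\mathrm{d}t$ is as
required. $\Box$

\medskip
We can now state the main result. Almost sure convergence under
condition (\ref{old}) is Theorem 1 of \cite{shang}.

\smallskip
\noindent\textbf{Theorem 1.} {\itshape Let vertex $0$ be globally
reachable in $\overline{\mathcal{G}}$, and let $P,Q$ be symmetric
positive definite matrices satisfying (\ref{lyap}). Assume that
\begin{equation}
\|H\|^2\|P\|+2\|PF\|\sqrt{8\tau^2[(k\vee1)^2+\|F\|^2]+2\tau\|H\|^2}<\lambda_{\min}(Q),\label{old}
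\end{equation}
or merely that
\begin{equation}
\|H\|^2\|P\|+2\tau\|PF\|\,\|E+F\|<\lambda_{\min}(Q).\label{new}
\end{equation}
Then every solution of (\ref{m1})--(\ref{m3}) satisfies
$$
r(t)-r_0(t)\mathbf{1}\to0,\qquad v(t)-v_0(t)\mathbf{1}\to0
$$
almost surely as $t\to\infty$, and the convergence is exponentially
fast.}

\medskip
\noindent\textbf{Proof}. Since $\|E\|=k\vee1$, we have
\begin{equation}
2\tau\|E+F\|\le\sqrt{8\tau^2[(k\vee1)^2+\|F\|^2]},\label{cmp}
\end{equation}
so (\ref{old}) implies (\ref{new}). Condition (\ref{new}) is the
hypothesis of Lemma 1 for $x=\varepsilon$ and $\beta=\|H\|^2$. Hence
$\|\varepsilon(t)\|=O(e^{-\gamma t})$ almost surely. $\Box$

\smallskip
\noindent\textbf{Remark 2.} {\itshape By (\ref{cmp}), if (\ref{old})
holds for a delay $\tau$, then (\ref{new}) holds for every delay in
$[0,2\tau]$, with the same $P$ and $Q$.}

\smallskip
\noindent\textbf{Remark 3.} {\itshape If the trace in (\ref{sde}) is
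bounded by $\alpha\|x(t)\|^2+\beta\|x(t-\tau)\|^2$ with $\alpha\ge0$,
the proof of Lemma 1 applies with $\alpha+\beta$ in place of $\beta$
in the definition of $c$. It therefore also proves Mao's criterion in
the form quoted in \cite[Lemma 1]{shang}. Random continuous initial
data independent of $W$ are covered in Theorem 1 by conditioning on
them.}

\smallskip
The version with prescribed offsets, Corollary 1 of \cite{shang},
follows as well.

\smallskip
\noindent\textbf{Corollary 1.} {\itshape Let $\delta\in\mathbb{R}^n$,
and replace $-kr(t)$ in (\ref{m2}) by $-k(r(t)-\delta)$. Under the
hypotheses of Theorem 1, $r(t)-\delta-r_0(t)\mathbf{1}$ and
$v(t)-v_0(t)\mathbf{1}$ tend to zero exponentially fast, almost
surely.}

\medskip
\noindent\textbf{Proof}. The pair $(r-\delta,v)$ solves the original
equations (\ref{m1}) and (\ref{m2}). $\Box$

\bigskip
\noindent{\Large\textbf{4. Numerical examples}}
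\smallskip

We evaluate both conditions on the two examples in
\cite[Section 4]{shang}, taking the matrix norms as reported there.
In both examples $Q=I_8$, $\|H\|=0.2466$ and $\|F\|=2.4656$. In
(\ref{new}) we replace $\|E+F\|$ by its upper bound
$(k\vee1)+\|F\|$. Solving each inequality for $\tau$ and rounding
down gives the following admissible delays.

\begin{center}
\begin{tabular}{ccccc}
\hline
$k$&$\|P\|$&$\|PF\|$&from (\ref{old})&from (\ref{new})\\
\hline
$0.6$&$8.0944$&$4.1688$&$\tau\le0.0070$&$\tau\le0.0175$\\
$2$&$8.3720$&$7.5996$&$\tau\le0.0029$&$\tau\le0.0072$\\
\hline
\end{tabular}
\end{center}

\noindent In each case the guaranteed range grows by a factor of
about $2.5$.

\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

Shang's synchronization theorem follows from the single pathwise
inequality (\ref{key}), applied to the exponentially rescaled error.
For a fixed network with a globally reachable leader and one constant
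delay, this gives almost sure exponential synchronization under the
weaker condition (\ref{new}). That condition is sufficient, and we do
not claim that it is sharp.

\end{document}
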